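\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{definit}{Definition}[section]
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rmq}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\TV}{\mathrm{TV}}

\title{The price of improving an estimator:\\ optimal oracle constants for all symmetric norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the regression model $Y\sim\mathcal N(X\beta^*,\sigma^2I_n)$, projecting an estimator on a convex confidence region that covers the truth cannot increase its Euclidean error. We determine what remains of this principle when the prediction error is measured in a symmetric (rearrangement-invariant) norm $N$. The answer is a constant $\Lambda(N)\in[1,2]$, the largest factor by which conditional centering can increase $N$. We construct a single estimator that satisfies, for all symmetric norms at once and for every design, oracle inequalities with leading constant $\Lambda(N)+\eta$. The remainder has root mean square of order $n^{-1/2}$, up to logarithms and the complexity of the model. No estimator achieves a constant below $\Lambda(N)$, even against two competitors and with a remainder $o(n^{-1/4})$. The constant equals $1$ only for the Euclidean norm and is explicit for $\ell_q$. For $q=3/2$ it is about $1.096$, where the known constant was $3$. The method also gives the constant $2$ for general semi-norms, and the optimal constant together with the optimal sample size for density estimation in total variation.
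\end{abstract}

\section{Introduction}

A statistician who analyzes a high dimensional regression often has preliminary fits at hand, coming from earlier data or from competing sparse models. New observations should be used to correct these fits, and the correction should not spoil a fit that was already good. For the squared error this problem is well understood. Much less is known for other losses.

We work in the model
\begin{equation}\label{model}
Y=\theta^*+\sigma\xi,\qquad \theta^*=X\beta^*,\qquad \xi\sim\mathcal N(0,I_n),
\end{equation}
where $X$ is an arbitrary $n\times p$ matrix and $\sigma>0$ is known. We write $\|\cdot\|_q$ for the $\ell_q$ norm and $\|\cdot\|_0$ for the number of nonzero coordinates. Absolute values of vectors and inequalities between vectors are taken coordinatewise. The letter $C$ denotes a numerical constant that may change from line to line. Estimators may be randomized.

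Alquier and Hebiri \cite{AH} view the LASSO \cite{Tib} and the Dantzig Selector \cite{CT} as projections on the confidence region $\mathcal{DC}(s)=\{\beta:\|X'(Y-X\beta)\|_\infty\le s\}$, and propose to project with respect to a general semi-norm. They motivate the projection $\Pi$ by the implication
\begin{equation}\label{claim}
\beta^*\in\mathcal{DC}(s)\quad\Longrightarrow\quad\|\Pi(b)-\beta^*\|\le\|b-\beta^*\|\quad\text{for all }b .
\end{equation}
This holds for Hilbertian semi-norms, but not in general; see Section \ref{geom}. (The proof of their sparsity inequalities does not use it.) One may then ask how close to \eqref{claim} any procedure can come. We distinguish three goals.

\medskip
\noindent{\bf Goal 1} - {\it Safety:} Given a preliminary estimator $b$, we want to correct it so that, with high probability, its error is multiplied by at most $\alpha$. For the squared loss, projections give $\alpha=1$ \cite{Alq,AH}. A related way to certify that one estimate beats another in squared loss is studied in \cite{TDB}.

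\medskip
\noindent{\bf Goal 2} - {\it Oracle inequalities:} Given $M$ preliminary estimators, or a list of models, we want at most $\alpha$ times the best error, plus a small remainder. For the root mean squared error, $\alpha=1$ is possible with remainder of order $\sigma\sqrt{\log(M)/n}$ \cite{Tsy,DRZ}, and there are sparse versions for every design \cite{RT}. For the other $L_q$ losses, Goldenshluger \cite{Gol} obtains the constant $3$. This is also the classical constant for density estimation in total variation \cite{Yat,DL}. There, Bousquet, Kane and Moran \cite{BKM} showed that the optimal constant is $2$, and \cite{BBEKM} attained it with a sample size that is optimal up to logarithmic factors. As far as we know, the optimal constant was not known for any $L_q$ loss with $1<q<\infty$ and $q\neq2$.

\medskip
\noindent{\bf Goal 3} - {\it Universality:} The estimator should not depend on the norm in which it will be judged. An example is the Correlation Selector \cite{Alq}, which minimizes $\|X'X\beta\|_q$ over $\mathcal{DC}(s)$ for all $q$ at once.

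\medskip
We show that, for a symmetric norm $N$, the threshold for $\alpha$ in Goals 1 and 2 is the centering constant $\Lambda(N)$. Moreover, Goal 3 can be added to Goal 2 without changing this threshold. Section \ref{geom} introduces $\Lambda(N)$. Section \ref{main} defines the estimator and states the upper and lower bounds, Theorems \ref{upper} and \ref{lower}. It ends with applications to general semi-norms and to densities. All proofs are in Section \ref{proofs}.

The construction borrows several ideas. We clone the Gaussian observation as in \cite{Nem}. Successive estimates are chosen so that a weighted family of tests cannot gain on average, which is the principle of defensive forecasting \cite{VTS}. The tests are of the type used in multicalibration \cite{HKRR}. That calibration can serve many losses at once is the idea of omniprediction \cite{GKRSW}, and online-to-batch conversion is used for that purpose in \cite{OKK}. In omniprediction the loss is evaluated at an observed label and the leading constant is $1$. Here the loss is evaluated at the unobserved vector $\theta^*$, and this is why $\Lambda(N)$ appears.

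\section{The geometry of projection and centering}\label{geom}

We first give an example where \eqref{claim} fails. Take $n=1$, $X=(1,1,1)$, $\beta^*=(1,1,-1)'$, $s<1/2$ and the $\ell_\infty$ norm. Whenever $\beta^*\in\mathcal{DC}(s)$ we have $Y-s\ge1-2s>0$, and all coordinates of $\Pi(0)$ equal $(Y-s)/3$. Hence
$$\|\Pi(0)-\beta^*\|_\infty\ge(4-2s)/3>1=\|0-\beta^*\|_\infty .$$
In this example the projection essentially subtracts its mean from the error vector, and that operation can increase a norm. This will turn out to be the only obstruction.

\begin{definit}
A symmetric norm is a function $N$ on $\bigcup_{k\ge1}\R^k$ that is a norm on each $\R^k$, is invariant under permutations and sign changes of the coordinates, and satisfies $N(v,\dots,v)=N(v)$ for every vector $v$, with $N(1)=1$.
\end{definit}

Thus $N(v)$ depends only on the empirical distribution of the $|v_i|$. The basic examples are $N_q(v)=k^{-1/q}\|v\|_q$ for $v\in\R^k$. Every normalized rearrangement-invariant norm on $[0,1]$ gives another, including the Orlicz and Lorentz norms and the mean of a fixed fraction of the largest errors.

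For a partition $\mathcal A$ of $\{1,\dots,k\}$, let $E_{\mathcal A}v$ be obtained by replacing each $v_i$ by the mean of $v$ on the block of $i$. Averaging over sign changes and permutations gives
\begin{equation}\label{facts}
|u|\le|v|\ \Rightarrow\ N(u)\le N(v),\qquad N(E_{\mathcal A}v)\le N(v),\qquad N_1\le N\le N_\infty .
\end{equation}

\begin{definit}
The centering constant of $N$ is
$$\Lambda(N)=\sup\frac{N(v-E_{\mathcal A}v)}{N(v)},$$
where the supremum is over all $k$, all partitions $\mathcal A$ and all $v\in\R^k\setminus\{0\}$.
\end{definit}

\begin{lm}\label{constant}
\begin{enumerate}
\item We have $1\le\Lambda(N)\le2$, and $\Lambda(N)=1$ if and only if $N=N_2$.
\item We have $\Lambda(N_1)=\Lambda(N_\infty)=2$. For $1<q<\infty$ and $1/q+1/q'=1$,
$$\Lambda(N_q)=\max_{0\le t\le1}\big(t^{q-1}+(1-t)^{q-1}\big)^{1/q}\big(t^{q'-1}+(1-t)^{q'-1}\big)^{1/q'} .$$
\item If $\Pi(b)$ is an $\ell_q$ projection of $b$ on a closed convex set containing $\theta$, then $\|\Pi(b)-\theta\|_q\le\Lambda(N_q)\|b-\theta\|_q$.
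\end{enumerate}
\end{lm}

For instance $\Lambda(N_{3/2})=\Lambda(N_3)\approx1.096$. Point 3 is the correct form of \eqref{claim} in $\ell_q$. This lemma belongs to classical Banach space geometry: see \cite{Fra,Mor} for the $L_q$ constant and \cite{FS} for the characterization of $L_2$. We include a proof in our discrete setting.

The next lemma reduces Goal 1 to Goal 2. One more projection removes the remainder for a competitor of our choice.

\begin{lm}\label{shrink}
Let $\|\cdot\|$ be a semi-norm, $\alpha>1$, $R>0$ and $\rho=2R(\alpha+1)/(\alpha-1)$. Let $\tilde\theta$ be the first point of the segment from $b$ to $\hat\theta$ such that $\|\tilde\theta-\hat\theta\|\le\rho$. Then
$$\|\hat\theta-\theta^*\|\le\alpha\|b-\theta^*\|+R\quad\Longrightarrow\quad\|\tilde\theta-\theta^*\|\le\alpha\|b-\theta^*\| .$$
\end{lm}

\section{The Calibrated Aggregate}\label{main}

\subsection{Definitions}

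The Dantzig constraint controls the correlation of the error with fixed vectors, the columns of $X$. Polyhedral estimates \cite{JN} use other fixed vectors. We need the same control for vectors that depend on the estimator itself, and we obtain it on average along a sequence of estimates.

Let $Z\sim\mathcal N(\theta^*,\tau^2I_n)$ and let $T$ be a positive integer. Draw independent standard Gaussian vectors $g_1,\dots,g_T$, with mean $\bar g$, and put $Y_t=Z+\tau\sqrt T(g_t-\bar g)$. The $Y_t$ are independent with law $\mathcal N(\theta^*,T\tau^2I_n)$.

Let $a$ range over a countable set of tests, with weights $\nu_a>0$ of sum at most $1$, and put $w_{a,1}=\nu_a$. At step $t$ we choose an estimate $m_t\in\R^n$ and vectors $f_{a,t}\in\R^n$, as functions of $Y_1,\dots,Y_{t-1}$. We then update
\begin{equation}\label{update}
w_{a,t+1}=w_{a,t}\exp\Big(\frac{\langle f_{a,t},Y_t-m_t\rangle-\|f_{a,t}\|_2^2/2}{T\tau^2}\Big).
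\end{equation}

\begin{lm}\label{moving}
Assume that, almost surely, for all $t$ and $a$,
\begin{equation}\label{neutral}
\sum_{a'}w_{a',t}\langle f_{a',t},\theta^*-m_t\rangle\le0
\qquad\text{and}\qquad
|\langle f_{a,t},\theta^*-m_t\rangle|\le\tau^2\sqrt T .
\end{equation}
Then, with probability at least $1-\varepsilon$, for all $a$,
$$\frac1T\sum_{t=1}^T\Big(\langle f_{a,t},\theta^*-m_t\rangle-\|f_{a,t}\|_2^2\Big)\le2\tau^2\log\frac{2}{\nu_a\varepsilon}.$$
\end{lm}

Now let $(V_j)$ be a countable family of affine subspaces of $\R^n$, not depending on $Y$. Let $d_j=\dim V_j$, and let $\pi_j>0$ be weights of sum at most $1$. A preliminary estimator corresponds to $d_j=0$. Assume $n\ge3$, fix $\varepsilon\in(0,1)$ and $\eta\in(0,1]$, and put
$$\tau^2=2\sigma^2,\qquad s=\tau\sqrt{2\log(2n/\varepsilon)},\qquad\delta=s/n,\qquad T=\lceil(2ns^2/\tau^2)^2\rceil .$$

\begin{definit}\label{estimator}
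The Calibrated Aggregate $\hat\theta$ is built as follows.
\begin{enumerate}
\item Draw $g_0\sim\mathcal N(0,I_n)$, and put $Y_0=Y+\sigma g_0$ and $Z=Y-\sigma g_0$. Generate $Y_1,\dots,Y_T$ from $Z$ as above. Let $\mathcal B=\{\theta:\|Y_0-\theta\|_\infty\le s\}$.
\item For $b\in\R^n$, let $b^\circ$ be its Euclidean projection on the box $\mathcal B$. Let $\tilde b$ be $b^\circ$ rounded down to the grid $Y_0+\delta\mathbb Z^n$. Put $\tilde V_j=\{\tilde b:b\in V_j\}$, a finite subset of $\mathcal B$.
\item Define knots $x_0=0$ and $x_{\pm k}=\pm\delta(1+\eta/2)^{k-1}$ for $1\le k\le K$, where $K$ is the first index with $x_K\ge2s$. Let $\psi_k$ be the function on $[-x_K,x_K]$ that equals $1$ at $x_k$, equals $0$ at the other knots, and is affine between consecutive knots.
\item Let $\Phi=\{0\}\cup\{\pm2^l\delta:\ l\in\mathbb Z,\ 0\le l\le\log_2n\}$. The tests are the triples $a=(j,\tilde b,\varphi)$ with $\tilde b\in\tilde V_j$ and $\varphi\in\Phi^{2K+1}$. Put
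$$\nu_a=\frac{\pi_j}{|\tilde V_j|\,|\Phi|^{2K+1}},\qquad h_{a,i}(x)=\sum_{k=-K}^K\varphi_k\psi_k(x-\tilde b_i).$$
\item At step $t$, for each $i$, consider the continuous function $\sum_aw_{a,t}h_{a,i}$ on $[Y_{0,i}-s,Y_{0,i}+s]$. Let $m_{t,i}$ be its smallest zero if it has one. Otherwise take the right endpoint if the function is positive, and the left endpoint if it is negative. Put $f_{a,t}=(h_{a,i}(m_{t,i}))_{i\le n}$ and apply \eqref{update}.
\item Return $\hat\theta=T^{-1}\sum_{t=1}^Tm_t$.
\end{enumerate}
\end{definit}

The tests ask whether the error $\theta^*-m_t$ has mean zero on each level set of the correction $m_t-\tilde b$. The loss $N$ plays no part in the definition.

\subsection{Oracle inequalities}

We put
$$\pen_j=d_j\log n+\log\frac2{\pi_j\varepsilon}+\frac{\log n\,\log\log n}{\eta}.$$

\begin{thm}\label{upper}
For every $\theta^*\in\R^n$, the following holds with probability at least $1-\varepsilon$. For every $j$ and every $b\in V_j$ there is $r\in\R^n$ with $\|r\|_2^2\le C\sigma^2\pen_j$ such that
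$$N(\hat\theta-\theta^*-r)\le(\Lambda(N)+\eta)\,N(b-\theta^*)\qquad\text{for every symmetric norm }N .$$
In particular, simultaneously for all symmetric norms $N\le N_2$,
\begin{equation}\label{oracle}
N(\hat\theta-\theta^*)\le\inf_j\Big\{(\Lambda(N)+\eta)\inf_{b\in V_j}N(b-\theta^*)+C\sigma\sqrt{\pen_j/n}\Big\}.
\end{equation}
\end{thm}

The constant $\Lambda(N)$ cannot be lowered for any $N$. This is so even for an estimator designed for that norm, facing only two competitors $0$ and $b$, and allowed a much larger remainder.

\begin{thm}\label{lower}
Let $N$ be a symmetric norm and $0\le\alpha<\Lambda(N)$. There exist an integer $k$, a vector $g\in\R^k$ and $c>0$ with the following property. Let $n$ be a multiple of $k$, let $0<a\le c\sigma n^{-1/4}$, and let $b=a(g,\dots,g)\in\R^n$. Suppose that an estimator $\bar\theta$ satisfies $N_1(\bar\theta)\le ca$ with probability at least $2/3$ when $\theta^*=0$. Then there is $\theta^*\in[-a,a]^n$ under which, with probability greater than $1/3$,
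$$N(\bar\theta-\theta^*-r)>\alpha N(b-\theta^*)+ca\qquad\text{for every $r$ with }N_1(r)\le ca .$$
\end{thm}

This applies to every design of rank $n$. Take $a=c\sigma n^{-1/4}$ and $\varepsilon\le1/3$. Since $N_1\le N$ and $N_1\le N_2$, neither statement of Theorem \ref{upper} can hold with a constant $\alpha<\Lambda(N)$ and a remainder $o(\sigma n^{-1/4})$, the remainder of the first statement being measured by $N_2(r)$.

Theorem \ref{lower} also answers Goal 1. When $\alpha\ge1$ the proof gives $g\ne0$, so $\|b\|_2$ can be of order $\sigma n^{1/4}$. If $\theta^*=0$, a single linear statistic then shows that $b$ is wrong. Any procedure that repairs this error must, for some other $\theta^*$, multiply the error of $b$ by almost $\Lambda(N)$. By Lemma \ref{constant}, a guarantee like \eqref{claim} is compatible with such repairs only for the Euclidean norm. Above $\Lambda(N)$, safety is available.

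\begin{cor}\label{safe}
Let $N\le N_2$ be a symmetric norm and $b_0\in\R^n$. There is an estimator $\tilde\theta$ that, with probability at least $1-\varepsilon$, satisfies both
$$N(\tilde\theta-\theta^*)\le(\Lambda(N)+\eta)\,N(b_0-\theta^*)$$
and Inequality \eqref{oracle} with $C/\eta$ in place of $C$.
\end{cor}

We also obtain sparsity inequalities with no condition on the design. They cover the matrices $F=F(X'X)$ of \cite{AH}.

\begin{cor}\label{sparse}
Let $F$ be a $p\times p$ matrix with $\ker F\subset\ker X$. There is an estimator $\hat\theta$ such that, with probability at least $1-\varepsilon$, for all $\beta\in\R^p$ and all symmetric norms $N\le N_2$,
\begin{multline*}
N(\hat\theta-X\beta^*)\le(\Lambda(N)+\eta)\,N(X\beta-X\beta^*)\\
+C\sigma\sqrt{\frac{\|F\beta\|_0\log(np)+\log(2/\varepsilon)+\eta^{-1}\log n\log\log n}{n}} .
\end{multline*}
\end{cor}

\begin{rmq}
Other objectives reduce to \eqref{model}. If $A=HX$ and $H$ has operator norm at most $L$, adding independent $\mathcal N(0,\sigma^2(L^2I-HH'))$ noise to $HY$ gives an observation with law $\mathcal N(A\beta^*,L^2\sigma^2I)$. So Theorem \ref{upper} applies to the estimation of $X'X\beta^*$, and to that of $\beta^*$ when $X$ has rank $p$.
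\end{rmq}

\begin{rmq}
For $M$ preliminary estimators with equal weights, the remainder in \eqref{oracle} has the usual order $\sigma\sqrt{\log(M/\varepsilon)/n}$ once $\log(M/\varepsilon)\ge\eta^{-1}\log n\log\log n$. We do not know whether the last term of $\pen_j$ is needed. In this case $\hat\theta$ takes a number of operations polynomial in $n$, $M$, $1/\eta$ and $\log(1/\varepsilon)$. Indeed, $\log w_{a,t}$ couples only consecutive coordinates of $\varphi$, so sums over $\varphi$ are computed by a recursion in $k$, and the functions in step 5 are piecewise affine. We make no such claim for Corollary \ref{sparse}.
\end{rmq}

\subsection{Application to general semi-norms and to densities}

Without symmetry we do not identify the best constant for each norm. However, Lemma \ref{moving} gives the best constant that is valid for all of them.

\begin{thm}\label{general}
Let $\|\cdot\|$ be a semi-norm on $\R^p$ and $L>0$, with $\|\beta\|\le L\|X\beta\|_2$ for all $\beta$. Let $b_1,\dots,b_M\in\R^p$. There is an estimator $\hat\beta$ such that, for every $\beta^*$, with probability at least $1-\varepsilon$,
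$$\|\hat\beta-\beta^*\|\le2\min_j\|b_j-\beta^*\|+2L\sigma\sqrt{2\log(2M/\varepsilon)} .$$
\end{thm}

Theorem \ref{lower} with $N=N_1$ shows that $2$ cannot be reduced. A finite $L$ is necessary, because otherwise two arbitrarily distant candidates can give the same law to $Y$.

The same argument works for densities. We write $\TV(P,Q)=\sup_A|P(A)-Q(A)|$.

\begin{thm}\label{density}
Let $Q_1,\dots,Q_M$, with $M\ge2$, be probability measures on a measurable space. From $n$ independent observations of an arbitrary law $P$, one can build a probability measure $\hat P$ such that, with probability at least $1-\varepsilon$,
$$\TV(\hat P,P)\le2\min_j\TV(Q_j,P)+\sqrt{\frac{2\log M}n}+\sqrt{\frac{\log(1/\varepsilon)}{2n}} .$$
\end{thm}

The optimal constant $2$ of \cite{BKM} is thus reached with the sample size of Yatracos' estimator \cite{Yat}, without the extra logarithmic factors of \cite{BBEKM}.

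\section{Proofs}\label{proofs}

\subsection{Proof of Lemma \ref{constant}}

\noindent{\bf Point 1.} The vector $(1,-1)$ shows that $\Lambda(N)\ge1$, and \eqref{facts} gives $\Lambda(N)\le2$. Since $I-E_{\mathcal A}$ is an orthogonal projection, $\Lambda(N_2)=1$.

Assume now that $\Lambda(N)=1$. We view $N$ as a function of finitely supported distributions on $[0,\infty)$ with rational masses. Let $x,y,k$ be positive integers. Call an \emph{exchange} the operation that moves mass $1/(kx)$ from $x$ to $x+1$ and a disjoint mass $1/(ky)$ from $y$ to $y-1$.

An exchange does not decrease $N$. To see this, represent the initial distribution by a vector $z$ in which the two masses have entries $x$ and $-y$, and the other entries come in opposite pairs. The two masses form a block of mean zero, and so do the other entries. Adding $1$ on the first block gives a vector $v$ that represents the new distribution and satisfies $v-E_{\mathcal A}v=z$. Hence $N(z)\le N(v)$.

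Let $u,w\in\R^k$ have positive integer entries, with $\|w\|_2^2-\|u\|_2^2\ge\|w-u\|_1$. Go from $u$ to $w$ by unit steps, monotonically in each coordinate. Split each step that starts from a value $x$ into $x$ pieces, each moving a fraction $1/x$ of the coordinate. The number of upward pieces minus the number of downward pieces is
$$\tfrac12\big(\|w\|_2^2-\|u\|_2^2-\|w-u\|_1\big)\ge0 .$$
Perform the $l$-th downward piece together with the $l$-th upward piece, for $l=1,2,\dots$. Each pair is an exchange, and the upward pieces left at the end only increase entries. So $N(u)\le N(w)$.

If $u$ and $w$ have positive rational entries and $\|u\|_2<\|w\|_2$, the above condition holds after multiplication by a suitable large integer. Comparing with constant vectors and using continuity, we get $N=N_2$.

\smallskip
\noindent{\bf Point 2.} For $q=1$ and $q=\infty$, use one block and the vectors $(1,0,\dots,0)$ and $(1,-1,\dots,-1)$ respectively. For $1<q<\infty$, call $\Lambda_q$ the stated maximum. If $V$ equals $x$ with probability $t\in(0,1)$ and $y$ otherwise, then
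$$\E|V-\E V|^q=|x-y|^q\,t(1-t)\big(t^{q-1}+(1-t)^{q-1}\big).$$
H\"older's inequality gives
$$|x-y|^q\le\frac{\big(t^{q'-1}+(1-t)^{q'-1}\big)^{q-1}}{t(1-t)}\,\E|V|^q,$$
with equality for suitable $x\ne y$. So $\E|V-\E V|^q\le\Lambda_q^q\,\E|V|^q$, and the constant is approached with rational $t$. Every finitely supported law is a mixture of laws on at most two points with the same mean, so the inequality extends to such laws. It remains to sum over the blocks of $\mathcal A$.

\smallskip
\noindent{\bf Point 3.} For $q=1,\infty$ this is the triangle inequality. Otherwise put $G(z)=|z|^q-\Lambda_q^q|z-1|^q$. Point 2 gives $yG(x)+xG(-y)\le0$ for all $x,y>0$. Hence $\kappa=\sup_{x>0}G(x)/x$ is finite, $\kappa\ge G(1)=1$, and $G(z)\le\kappa z$ for all real $z$. By homogeneity, for all real $z$ and $c$,
$$|z|^q\le\Lambda_q^q|z-c|^q+\kappa\,\mathrm{sign}(c)|c|^{q-1}z .$$
Sum this over the coordinates of $z=\theta-\Pi(b)$ and $c=b-\Pi(b)$. The last term has a nonpositive sum, by the first order condition for $\Pi(b)$. \qed

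\subsection{Proof of Lemma \ref{shrink}}

Put $D=\|\hat\theta-b\|$ and $d=\|b-\theta^*\|$. If $D\le\rho$, then $\tilde\theta=b$. Otherwise $2R<D\le(\alpha+1)d+R$, so $d\ge D/(2\alpha+2)$. With $t=\rho/D$ we have $\tilde\theta=tb+(1-t)\hat\theta$, and
$$\|\tilde\theta-\theta^*\|\le td+(1-t)(\alpha d+R)\le\alpha d+R-t(\alpha-1)d\le\alpha d .\eqno\qed$$

\subsection{Proof of Lemma \ref{moving}}

Put $W_t=\sum_aw_{a,t}$ and $z_{a,t}=\langle f_{a,t},\theta^*-m_t\rangle/(T\tau^2)$. Given the past, the exponential in \eqref{update} has expectation $e^{z_{a,t}}$. By \eqref{neutral}, under the probability weights $w_{a,t}/W_t$ the variable $z_{a,t}$ has nonpositive mean and is bounded by $T^{-1/2}$ in absolute value. Hoeffding's lemma gives
$$\E[W_{t+1}\mid Y_1,\dots,Y_{t-1}]\le W_te^{1/(2T)},$$
so $\E W_{T+1}\le e^{1/2}$. Now put
$$S_a=\sum_tz_{a,t},\qquad Q_a=\sum_t\frac{\|f_{a,t}\|_2^2}{T\tau^2},\qquad G_a=\sum_t\frac{\langle f_{a,t},Y_t-\theta^*\rangle}{T\tau^2}.$$
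Then $w_{a,T+1}=\nu_ae^{S_a+G_a-Q_a/2}$, and successive conditioning gives $\E e^{-G_a-Q_a/2}=1$. By the inequality between geometric and arithmetic means,
$$\E\sum_a\nu_ae^{(S_a-Q_a)/2}\le\frac12\,\E\sum_a\nu_a\Big(e^{S_a+G_a-Q_a/2}+e^{-G_a-Q_a/2}\Big)\le2 .$$
By Markov's inequality, with probability at least $1-\varepsilon$ every term of the sum on the left is at most $2/\varepsilon$. This is the claim. \qed

\subsection{Proof of Theorem \ref{upper}}

\noindent{\bf Step 1: randomized partitions.} Let $p_{ik}\ge0$ satisfy $\sum_kp_{ik}=1$ for each $i\le n$, and $n_k=\sum_ip_{ik}>0$ for each $k$ in a finite set. For $v\in\R^n$ define
$$\mu_k(v)=\frac1{n_k}\sum_ip_{ik}v_i,\qquad(Pv)_i=\sum_kp_{ik}\mu_k(v).$$
We claim that, for every symmetric norm,
\begin{equation}\label{soft}
N(Pv)\le N(v),\qquad N(v-Pv)\le\Lambda(N)N(v).
\end{equation}
By continuity we may assume that all the $Dp_{ik}$ are integers, for some positive integer $D$. Make $D$ copies of each $v_i$ and put $Dp_{ik}$ of them in block $k$. The mean of block $k$ is $\mu_k(v)$. The vector of block means has norm at most $N(v)$, and the centered vector has norm at most $\Lambda(N)N(v)$. Averaging these two vectors over the copies of each $i$ gives $D$ copies of $Pv$ and of $v-Pv$. So \eqref{soft} follows from \eqref{facts}.

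\smallskip
\noindent{\bf Step 2: the good event.} The vectors $Y_0$ and $Z$ are independent with law $\mathcal N(\theta^*,\tau^2I_n)$. We have $\theta^*\in\mathcal B$ with probability at least $1-ne^{-s^2/(2\tau^2)}=1-\varepsilon/2$. We condition on such a $Y_0$.

The choice of $m_{t,i}$ ensures that $(\theta^*_i-m_{t,i})\sum_aw_{a,t}h_{a,i}(m_{t,i})\le0$ for each $i$. Also $|h_{a,i}|\le s$, so $|\langle f_{a,t},\theta^*-m_t\rangle|\le2ns^2\le\tau^2\sqrt T$. Thus \eqref{neutral} holds. By Lemma \ref{moving} at level $\varepsilon/2$, on an event of total probability at least $1-\varepsilon$ we have $\theta^*\in\mathcal B$ and, for all $a$,
\begin{equation}\label{good}
\frac1T\sum_t\Big(\langle f_{a,t},\theta^*-m_t\rangle-\|f_{a,t}\|_2^2\Big)\le4\sigma^2\log\frac4{\nu_a\varepsilon}.
\end{equation}

The vector $\tilde b$ is determined by which of the $2n^2$ inequalities $b_i\ge Y_{0,i}+l\delta$, with $i\le n$ and $-n<l\le n$, are satisfied. Any $d_j+1$ affine functions on $V_j$ have a nontrivial linear combination that is constant, so they cannot take all sign patterns. Sauer's lemma gives $|\tilde V_j|\le(2n^2+1)^{d_j}$. Moreover $K\le2+3\eta^{-1}\log(2n)$ and $|\Phi|\le3+2\log_2n$. Hence, for $a=(j,\tilde b,\varphi)$,
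\begin{equation}\label{count}
\log\frac4{\nu_a\varepsilon}\le C\pen_j .
\end{equation}
We also have $n\delta^2=4\sigma^2\log(2n/\varepsilon)/n\le4\sigma^2\log(2/\varepsilon)$. The rest of the proof is deterministic.

\smallskip
\noindent{\bf Step 3: the error is nearly centered on level sets.} Fix $j$ and $b\in V_j$. Put
$$\psi_{tik}=\psi_k(m_{t,i}-\tilde b_i),\qquad p_{ik}=\frac1T\sum_t\psi_{tik},\qquad n_k=\sum_ip_{ik}.$$
The $\psi_k$ are nonnegative and sum to $1$. We discard the indices with $n_k=0$, so that Step 1 applies, and $\sum_kn_k=n$. Define
$$e_k=\frac1{Tn_k}\sum_{t,i}\psi_{tik}(\theta_i^*-m_{t,i}),$$
so that $|e_k|\le2s$. If $|e_k|\ge2\delta$, choose $\varphi_k\in\Phi$ with $1/4\le\varphi_k/e_k\le1/2$. For all other $k$ take $\varphi_k=0$. For the test $a=(j,\tilde b,\varphi)$ we have
$$\frac1T\sum_t\langle f_{a,t},\theta^*-m_t\rangle=\sum_kn_k\varphi_ke_k,\qquad\frac1T\sum_t\|f_{a,t}\|_2^2\le\sum_kn_k\varphi_k^2,$$
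the second relation by Jensen's inequality. When $|e_k|\ge2\delta$ we have $\varphi_ke_k-\varphi_k^2\ge3e_k^2/16$. Since \eqref{good} holds for all tests, it holds for this one, and \eqref{count} gives
\begin{equation}\label{calib}
\sum_kn_ke_k^2\le22\sigma^2\log\frac4{\nu_a\varepsilon}+4n\delta^2\le C\sigma^2\pen_j .
\end{equation}

\smallskip
\noindent{\bf Step 4: the correction is nearly a conditional mean.} Put $v=\theta^*-\tilde b$ and $\mu_k=\mu_k(v)$. If $\psi_k(x)>0$, then $|x-x_k|\le\eta|x_k|/2+\delta$. Therefore
$$|\mu_k-x_k-e_k|=\Big|\frac1{Tn_k}\sum_{t,i}\psi_{tik}(m_{t,i}-\tilde b_i-x_k)\Big|\le\frac\eta2|x_k|+\delta .$$
Using $|x_k|\le|\mu_k|+|\mu_k-x_k|$ and $\eta\le1$, we deduce
$$|\mu_k-x_k|\le\eta|\mu_k|+2|e_k|+2\delta .$$
Linear interpolation reproduces the identity, that is, $\sum_kx_k\psi_k(x)=x$. So $\hat\theta_i-\tilde b_i=\sum_kp_{ik}x_k$, and
$$\theta_i^*-\hat\theta_i=(v-Pv)_i+\sum_kp_{ik}(\mu_k-x_k).$$
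Since $|\mu_k|\le\mu_k(|v|)$, this yields
\begin{equation}\label{pointwise}
|\theta_i^*-\hat\theta_i|\le|v-Pv|_i+\eta(P|v|)_i+2\sum_kp_{ik}|e_k|+2\delta .
\end{equation}

\smallskip
\noindent{\bf Step 5: conclusion.} Put $v^\circ=\theta^*-b^\circ$. As $\theta^*\in\mathcal B$, we have $|v^\circ|\le|\theta^*-b|$. The coordinates of $v-v^\circ$, and hence those of $P(v-v^\circ)$, lie in $[0,\delta]$. So \eqref{pointwise} implies $|\hat\theta-\theta^*|\le U+R$, where
$$U=|v^\circ-Pv^\circ|+\eta P|v^\circ|,\qquad R_i=2\sum_kp_{ik}|e_k|+4\delta .$$
Let $r_i$ be $\hat\theta_i-\theta_i^*$ truncated to $[-R_i,R_i]$. Then $|\hat\theta-\theta^*-r|\le U$, and $r$ does not depend on any norm. By \eqref{facts} and \eqref{soft}, for every symmetric norm $N$,
$$N(\hat\theta-\theta^*-r)\le N(U)\le(\Lambda(N)+\eta)N(v^\circ)\le(\Lambda(N)+\eta)N(b-\theta^*).$$
By Jensen's inequality and \eqref{calib},
$$\|r\|_2^2\le8\sum_kn_ke_k^2+32n\delta^2\le C\sigma^2\pen_j .$$
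Finally, if $N\le N_2$ then $N(r)\le\|r\|_2/\sqrt n$, which gives \eqref{oracle}. \qed

\subsection{Proof of Theorem \ref{lower}}

Choose $k$, $\mathcal A$ and $v\in\R^k$ such that $z=v-E_{\mathcal A}v$ satisfies $N(z)>\alpha N(v)$. Rescale so that $\|z\|_\infty\le1$. Put $g=-E_{\mathcal A}v$, so that $z-g=v$. Choose $c>0$ with
$$c^4\le\frac1{4k},\qquad(2k+1)c<N(z)-\alpha N(v).$$
Let $J=n/k$. Let $z^{(1)},\dots,z^{(J)}$ be independent, each obtained by permuting $z$ uniformly within each block of $\mathcal A$. Put $\Theta=a(z^{(1)},\dots,z^{(J)})$. Since $g$ is constant on blocks, $N(b-\Theta)=aN(v)$ for every value of $\Theta$.

\smallskip
\noindent{\bf Step 1.} Let $\mathbb P_0$ be the law of $Y$ when $\theta^*=0$, and $\mathbb P_1$ its law when $\theta^*$ is drawn as $\Theta$. Let $\Theta'$ be an independent copy of $\Theta$. Each $z^{(l)}$ has expectation $0$, so $\langle\Theta,\Theta'\rangle$ is a sum of $J$ independent centered variables bounded by $a^2k$. By Hoeffding's lemma,
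$$1+\chi^2(\mathbb P_1,\mathbb P_0)=\E\exp\frac{\langle\Theta,\Theta'\rangle}{\sigma^2}\le\exp\frac{nka^4}{2\sigma^4}\le e^{1/8}.$$
Hence $\TV(\mathbb P_0,\mathbb P_1)\le\frac12(e^{1/8}-1)^{1/2}<1/4$. The event $\{N_1(\bar\theta)\le ca\}$ therefore has probability at least $2/3-1/4>1/3$ under $\mathbb P_1$. The same then holds under some value $\theta^*$ of $\Theta$, which we fix.

\smallskip
\noindent{\bf Step 2.} Let $y\in\R^n$. Undo the $J$ permutations that define $\theta^*$, and average the $J$ groups of $k$ coordinates. This does not increase $N$. It maps $\theta^*-y$ to $az-\bar y$, where $\|\bar y\|_\infty\le\|y\|_1/J=kN_1(y)$. By \eqref{facts},
$$N(\theta^*-y)\ge aN(z)-kN_1(y).$$
Take $y=\bar\theta-r$ with $N_1(r)\le ca$. On the event of Step 1,
$$N(\bar\theta-\theta^*-r)\ge aN(z)-2kca>\alpha aN(v)+ca=\alpha N(b-\theta^*)+ca .\eqno\qed$$

\subsection{Proofs of Corollaries \ref{safe} and \ref{sparse}}

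For Corollary \ref{safe}, halve the weights $\pi_j$ and add the model $V_0=\{b_0\}$ with weight $1/2$. This at most doubles each $\pen_j$, and $\pen_0$ is at most twice any of the original ones. Apply Lemma \ref{shrink} with $b=b_0$, with $\alpha=\Lambda(N)+\eta\in[1+\eta,3]$, and with $R$ equal to the remainder in \eqref{oracle} for $V_0$. This gives the first inequality. The second follows from $N(\tilde\theta-\hat\theta)\le8R/\eta$.

For Corollary \ref{sparse}, let $V_S=\{X\beta:(F\beta)_l=0\text{ for }l\notin S\}$ for $S\subset\{1,\dots,p\}$. Since $\ker F\subset\ker X$, we have $\dim V_S\le|S|$. The weights $\pi_S=e^{-1}p^{-|S|}$ have sum $e^{-1}(1+1/p)^p\le1$. We conclude with \eqref{oracle}. \qed

\subsection{Proof of Theorem \ref{general}}

We use \eqref{update} with $Z=Y$, $\tau=\sigma$ and tests $j=1,\dots,M$ of weight $1/M$. Put
$$\ell=\log\frac{2M}\varepsilon,\qquad\lambda=\frac{\sigma\sqrt{2\ell}}L,\qquad\Delta=\max_{j,l}\|b_j-b_l\|,$$
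and take a positive integer $T\ge(4\lambda\Delta/\sigma^2)^2$.

At step $t$, let $\beta_t$ minimize $\sum_jw_{j,t}\|b_j-\beta\|$. The optimality condition provides vectors $u_{j,t}$ such that
$$\sum_jw_{j,t}u_{j,t}=0,\qquad\langle u_{j,t},b_j-\beta_t\rangle=\|b_j-\beta_t\|,\qquad\langle u_{j,t},\beta\rangle\le\|\beta\|\ \text{ for all }\beta .$$
We make these choices measurably. Since $\|\beta\|\le L\|X\beta\|_2$, we can write $u_{j,t}=X'h_{j,t}$ with $\|h_{j,t}\|_2\le L$. Set $m_t=X\beta_t$, $f_{j,t}=\lambda h_{j,t}$ and $\hat\beta=T^{-1}\sum_t\beta_t$.

Let $j$ minimize $\|b_j-\beta^*\|$, and call this minimum $d$. Average the inequalities $\|\beta_t-b_j\|\le\|\beta_t-b_l\|+\|b_l-b_j\|$ over $l$ with weights proportional to $w_{l,t}$. By minimality of $\beta_t$ we get $\|\beta_t-b_j\|\le2\Delta$. If $d\ge2\Delta$, then $\|\hat\beta-\beta^*\|\le2d$ and we are done.

Otherwise $\|\beta_t-\beta^*\|\le4\Delta$. Since $\langle f_{l,t},\theta^*-m_t\rangle=\lambda\langle u_{l,t},\beta^*-\beta_t\rangle$ for every $l$, Condition \eqref{neutral} holds. Moreover
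$$\|\beta_t-\beta^*\|\le d+\langle u_{j,t},b_j-\beta_t\rangle\le2d+\langle u_{j,t},\beta^*-\beta_t\rangle .$$
We average over $t$ and apply Lemma \ref{moving}. With probability at least $1-\varepsilon$,
$$\|\hat\beta-\beta^*\|\le2d+\lambda L^2+\frac{2\sigma^2\ell}\lambda=2d+2L\sigma\sqrt{2\ell}.\eqno\qed$$

\subsection{Proof of Theorem \ref{density}}

Let $q_j$ be an everywhere finite, nonnegative density of $Q_j$ with respect to $\mu=\sum_jQ_j$.

\smallskip
\noindent{\bf Step 1.} Let $w_1,\dots,w_M$ be positive weights of sum $1$, and let $0=u_0<u_1<\dots<u_R=1$ be their distinct subset sums. For $1\le l\le R$, let $g_l(x)$ be the smallest $y$ such that $\sum_{j:q_j(x)\le y}w_j\ge u_l$. These functions increase from $g_1=\min_jq_j$ to $g_R=\max_jq_j$. So $\int g_l\,d\mu\le1\le\int g_{l+1}\,d\mu$ for some $l<R$, and some convex combination $m$ of $g_l$ and $g_{l+1}$ is a probability density. At every $x$,
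$$\sum_{j:q_j(x)<m(x)}w_j\le u_l\le\sum_{j:q_j(x)\le m(x)}w_j .$$
The first inequality holds because its left side is a subset sum smaller than $u_{l+1}$.

Put $f_j(x)=1$ if $q_j(x)>m(x)$ and $f_j(x)=0$ if $q_j(x)<m(x)$. By the last display, we can give the tied indices a common value in $[0,1]$ so that $\sum_jw_jf_j(x)=1-u_l$ for all $x$.

Let $Q$ have density $m$. Then $\TV(Q_j,Q)=\int f_j\,d(Q_j-Q)$, and so
\begin{equation}\label{tv}
\TV(Q,P)\le\TV(Q_j,P)+\int f_j\,d(Q_j-Q)\le2\TV(Q_j,P)+\int f_j\,d(P-Q).
\end{equation}

\smallskip
\noindent{\bf Step 2.} Let $Z_1,\dots,Z_n$ be the sample and $\lambda=\sqrt{2\log(M)/n}$. At time $t$, apply Step 1 to weights proportional to $\exp(\lambda\sum_{t'<t}G_{j,t'})$. Call the results $Q^{(t)}$ and $f_{j,t}$, and put
$$G_{j,t}=f_{j,t}(Z_t)-\int f_{j,t}\,dQ^{(t)}\in[-1,1].$$
The weighted mean of the $f_{j,t}$ is a constant function, so the weighted mean of the $G_{j,t}$ is zero. Hoeffding's lemma, applied at each step, gives $\sum_j\exp(\lambda\sum_{t\le n}G_{j,t})\le Me^{n\lambda^2/2}$. Thus $\sum_tG_{j,t}\le\sqrt{2n\log M}$ for all $j$.

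Fix $j$ minimizing $\TV(Q_j,P)$. By the Azuma--Hoeffding inequality, with probability at least $1-\varepsilon$,
$$\sum_t\Big(\int f_{j,t}\,dP-f_{j,t}(Z_t)\Big)\le\sqrt{\frac{n\log(1/\varepsilon)}2}.$$
Adding the two bounds controls $\sum_t\int f_{j,t}\,d(P-Q^{(t)})$. We take $\hat P=n^{-1}\sum_tQ^{(t)}$, average \eqref{tv} over $t$, and use the convexity of $\TV$. \qed

\end{document}
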